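# The Gap-Dependent Regret of Autoregressive Bandits Is $T^{1/3}$, and $T^{1/4}$ with Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Autoregressive Bandit (ARB), each action selects the coefficients of an AR($k$) reward process. The AR-UCB algorithm guarantees regret of order $\sqrt T$. We determine how far this can be improved when distinct coefficient vectors are $\Delta$ apart, the condition that gives logarithmic regret in standard bandits. Under i.i.d. subgaussian noise with an arbitrary unknown law, the minimax regret is

$$\min\{\sqrt T,(T/\Delta)^{1/3}\}\ \text{ with three or more actions},\qquad \min\{\sqrt T,(T/\Delta^2)^{1/4}\}\ \text{ with two},$$

up to factors polynomial in $\log T$ and in the remaining parameters. The lower bounds hold even when the noise law is known. One algorithm attains both rates, with no margin, density or diversity assumption. AR-UCB does not: for every $\alpha<1/2$, we construct a fixed instance on which its regret exceeds $T^\alpha$ while ours is polylogarithmic.

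## 1 INTRODUCTION

In pricing and advertising, a decision affects both the current reward and the way that reward carries over to later rounds. Bacchiocchi et al. (2024) model this with Autoregressive Bandits, and prove that their algorithm AR-UCB has regret $\widetilde{\mathcal O}(\sqrt T)$. The exponent is optimal in the worst case, since ARBs contain multi-armed bandits. However, those hard instances have nearly identical actions, and a multi-armed bandit with separated actions has logarithmic regret. It is natural to ask what separation is worth in an ARB.

In contextual bandits it is worth nothing, because contexts can accumulate where two very different actions almost tie. ARBs have a feature that prevents this: *the noise that hides the parameters also generates the future states*. If the noise law is spread out, the state is seldom near a tie. If it is concentrated at some small scale, then shifts of that size are easy to detect. We show that this trade-off improves the exponent for every noise law, and that the best exponent depends on the number of actions.

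**Original Contribution** After formalizing the setting (Section 2), we prove lower bounds of order $(T/\Delta)^{1/3}$ for three actions and $(T/\Delta^2)^{1/4}$ for two (Section 3). We then introduce AutoRegressive Residual Testing (AR-RT), which compares residual distributions instead of minimizing squared errors (Section 4). It matches both lower bounds without knowing $\Delta$ or the noise law (Section 5). Finally, we construct instances on which AR-UCB gains almost nothing from separation (Section 6).

## 2 PROBLEM FORMULATION

We first describe the model (Section 2.1) and then reduce the policy regret to a sum of one-step losses (Section 2.2).

### 2.1 Setting

At round $t$, the learner picks $a_t\in[n]:=\{1,\dots,n\}$ and observes

$$x_t=\langle\gamma(a_t),z_{t-1}\rangle+\xi_t,\qquad z_{t-1}=(1,x_{t-1},\dots,x_{t-k}).$$

Here $k\ge1$, $z_0=(1,0,\dots,0)$, and the vectors $\gamma(a)=(\gamma_0(a),\dots,\gamma_k(a))$ are unknown.

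**Assumptions** We work under three conditions.

1. *(Coefficients)* For all $a$ and $i$, we have $\gamma_i(a)\ge0$, $\gamma_0(a)\le m$ and $\sum_{i=1}^k\gamma_i(a)\le\Gamma<1$.
2. *(Noise)* Each $\xi_t$ is drawn, independently of the past and of $a_t$, from the same zero-mean $1$-subgaussian law $F$.
3. *(Separation)* For some $\Delta\in(0,1]$, any two vectors $\gamma(a),\gamma(a')$ are either equal or at $\ell_1$ distance at least $\Delta$.

Assumption 1 is that of Bacchiocchi et al. (2024). In Assumption 2, the constant $1$ only fixes the unit of the rewards. Their analysis does not need the law to be the same in all rounds, whereas our upper bound does. The law may be discrete, singular or asymmetric. Every ARB satisfies Assumption 3 for some $\Delta>0$.

**Policies and Regret** Policies may be randomized. The regret is $R(\pi,T)=\mathbb E\sum_{t\le T}(x_t^*-x_t)$, where $x^*_t$ are the rewards of an optimal policy.

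We write $A\lesssim B$ if $A\le PB$ for a fixed polynomial $P$ in $n$, $k$, $m+1$, $(1-\Gamma)^{-1}$ and $\log T$. This factor never depends on $F$ or $\Delta$.

### 2.2 Optimal Policy

The myopic policy is optimal (Bacchiocchi et al., 2024, Theorem 1). Define

$$\mu(z)=\max_a\langle\gamma(a),z\rangle,\qquad \rho_t=\mu(z_{t-1})-\langle\gamma(a_t),z_{t-1}\rangle\ge0 .$$

The next lemma is a two-sided variant of their external-to-policy regret bound. Proofs omitted from the main text are in Appendix A.

**Lemma 1 (One-Step Losses).** *For every policy,*

$$\mathbb E\sum_{t\le T}\rho_t\ \le\ R(\pi,T)\ \le\ \Big(1+\frac{\Gamma k}{1-\Gamma}\Big)\,\mathbb E\sum_{t\le T}\rho_t .$$

## 3 LOWER BOUNDS

In this section, we show that a single lag already rules out logarithmic gap-dependent bounds.

**Theorem 2 (Lower Bounds).** *There are universal constants $c,T_0>0$ with the following property. Let $k\ge1$, $m\ge1$, $\Gamma\ge1/2$, $\Delta\le1/4$ and $T\ge T_0$. Let $\pi$ be any policy, possibly depending on $F$, $\Delta$ and $T$.*

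*(i) If $n\ge3$ and $F=\mathcal N(0,1)$, some instance satisfying Assumptions 1–3 has*

$$R(\pi,T)\ge c\min\{\sqrt T,(T/\Delta)^{1/3}\}.$$

*(ii) If $n=2$ and $F$ has the triangular density $(1-|y|)_+$, some such instance has*

$$R(\pi,T)\ge c\,(\log T)^{-3/4}\min\{\sqrt T,(T/\Delta^2)^{1/4}\}.$$

The proof uses the following base instances. We list $(\gamma_0,\gamma_1)$, and all other coefficients are zero. When $n>3$, the extra actions copy the first one.

| Case | Ordinary actions | Special action $\star$ |
|---|---|---|
| (i) | $(0,0)$ and $(0,2\Delta)$ | $(0,\Delta)$ |
| (ii) | $(\Delta/(1-\Delta),\,0)$ | $(0,\Delta)$ |

In both cases, $\star$ is never strictly optimal. Raising its intercept by about $\Delta\eta$ makes it optimal on a window of states of width $\eta$, and detecting the change takes about $(\Delta\eta)^{-2}$ pulls.

In case (i), $\star$ is the average of the other two actions. The window surrounds their crossing point and is visited about $\eta T$ times. In case (ii), the window lies at the edge of the support and is visited about $\eta^2T$ times. Equating the number of visits with the number of pulls needed gives the two exponents.

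## 4 AUTOREGRESSIVE RESIDUAL TESTING

AR-RT (Algorithm 1) rests on one observation. Under the true parameters, the residuals have the same distribution in every region of the state-action space. The algorithm discards parameters for which this visibly fails.

Let $d=n(k+1)$ and stack the parameters into $\gamma\in\mathbb R^d$. Let $\phi_t\in\mathbb R^d$ contain $z_{t-1}$ in block $a_t$ and zeros elsewhere, so that $x_t=\langle\gamma,\phi_t\rangle+\xi_t$.

Let $\mathcal S$ be the finite family of *slabs* $\{\phi:j\le\langle u,\phi\rangle\le j'\}$, where $j$, $j'$ and the entries of $u$ are integers in $[-T^8,T^8]$. Let $N_t(S)$ count the rounds $\tau\le t$ with $\phi_\tau\in S$. Let $\widehat F^\theta_{t,S}$ be the empirical law of the residuals $x_\tau-\langle\theta,\phi_\tau\rangle$ over those rounds.

Set $\beta^2=4\log(32T^5|\mathcal S|)$, so that $\beta\lesssim1$. The confidence set $\mathcal C_t$ consists of all $\theta\in[0,T]^d$ such that

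$$\Big|\sqrt{\widehat F^\theta_{t,S}(I)}-\sqrt{\widehat F^\theta_{t,S'}(I)}\Big|\le\frac{\beta}{\sqrt{N_t(S)}}+\frac{\beta}{\sqrt{N_t(S')}}\tag{1}$$

for all visited slabs $S,S'\in\mathcal S$ and all closed intervals $I$.

> **Algorithm 1: AR-RT.** Input: $n,k,T$. For $t=1,\dots,T$:
>
> 1. Let $\mathcal A_t$ be the set of actions that maximize $\langle\theta(a),z_{t-1}\rangle$ for some $\theta\in\mathcal C_{t-1}$.
> 2. Draw $a_t$ uniformly from $\mathcal A_t$, or play action $1$ if $\mathcal A_t$ is empty.
> 3. Observe $x_t$ and form $\mathcal C_t$.

The test cannot detect a common shift of all intercepts, but such a shift does not affect the ranking of actions. AR-RT serves to establish the statistical rate, and we do not claim that it is computationally efficient.

## 5 REGRET ANALYSIS

We validate the confidence sets (Section 5.1) and split the regret by the size of the losses (Section 5.2). We then bound each part through a single index of the noise law (Section 5.3), which cancels in the final bound (Section 5.4). Throughout, let

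$$X=\frac{m+\sqrt{6\log T}}{1-\Gamma},\qquad D=2\sqrt{\lceil13d\log_2T\rceil+1}.$$

We assume $T\ge\max\{d,(k+1)X,64kD\}$, which also gives $X\ge2$. Otherwise $T\lesssim1$, and every policy has regret $\lesssim1$.

### 5.1 Concentration Inequality for the Residuals

**Lemma 3 (Good Event).** *There is an event $\mathcal E$ of probability at least $1-3T^{-2}$ on which, for all $t\le T$, we have $|\xi_t|,|x_t|\le X$, $\rho_t\le2X$, and*

$$\Big|\sqrt{\widehat F^\gamma_{t,S}(I)}-\sqrt{F(I)}\Big|\le\frac\beta{\sqrt{N_t(S)}}\tag{2}$$

*for all visited slabs and closed intervals. In particular, $\gamma\in\mathcal C_t$ on $\mathcal E$.*

### 5.2 Regret Decomposition

Call a round $t>k$ *fresh* if $\rho_{t-i}\le2k\rho_t$ for all $i\in[k]$. A *scale* is a number $\ell=2^j/T\le2X$ with $j\in\{0,1,\dots\}$. On $\mathcal E$, let $K_\ell$ be the number of fresh rounds with $\rho_t\in(\ell,2\ell]$. Outside $\mathcal E$, let $K_\ell=0$.

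**Lemma 4 (Decomposition by Scales).** $R(\text{AR-RT},T)\lesssim1+\max_\ell\,\ell\,\mathbb E[K_\ell]$.

### 5.3 Flatness of the Noise

For $w>0$, put $w^+=(1+1/k)w$. We say that $F$ is *$(w,h)$-flat* if, for all $y\le y'$,

$$\sqrt{F[y,y']}\le h+\min\Big\{\sqrt{F[y+w,\,y'+w^+]},\ \sqrt{F[y-w^+,\,y'-w]}\Big\}.\tag{3}$$

Informally, interval counts need $h^{-2}$ samples to reveal a shift of about $w$.

Fix a scale $\ell$ and let $\varepsilon=\ell/(64kD)\ge T^{-2}$. Let $h$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ such that $F$ is $(w,h)$-flat for some $w\ge\varepsilon$, and fix such a $w$. Adding uniform noise of width $w$ or $w^+$ to $F$ gives the densities

$$f^-(y)=\frac{F(y-\frac w2,\,y+\frac w2)}{w},\qquad f^+(y)=\frac{F[y-\frac{w^+}2,\,y+\frac{w^+}2]}{w^+}.$$

**Lemma 5 (Flat Laws).** *The number $h$ is well defined, and:*

*(i) $f^-\le2h/w$, and no atom of $F$ has mass above $2h$;*

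*(ii) $\ell\lesssim h$, and $w\le16h$ whenever $h\le1/8$;*

*(iii) if $r\ge w$ and $|y-y'|\le r$, then $f^-(y)\le(1+1/k)^2f^+(y')+16kh^2r/w^2$.*

The next two results are the two sides of the trade-off. A large $h$ makes learning fast, while a small $h$ makes near-ties rare.

**Lemma 6 (Speed of Learning).** *The expected number of rounds with $\rho_t>\ell$ is $\lesssim h^{-2}$. Hence $\ell\,\mathbb E[K_\ell]\lesssim\min\{1/h,\,Th\}$.*

**Lemma 7 (Frequency of Near-Ties).** $\ell\,\mathbb E[K_\ell]\lesssim Th^2/\Delta$.

With two actions, each is optimal on a half-space. Flatness then forces states near a tie to be accompanied by many states on either side, where the uncertain action can be sampled at no cost.

**Lemma 8 (Free Exploration).** *If $n=2$, then $\ell\,\mathbb E[K_\ell]\lesssim h\sqrt T/\Delta$.*

### 5.4 Regret Bound

**Theorem 9 (Upper Bounds).** *Under Assumptions 1–3,*

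$$R(\text{AR-RT},T)\lesssim\begin{cases}\min\{\sqrt T,(T/\Delta)^{1/3}\}&\text{for every }n,\\[2pt] \min\{\sqrt T,(T/\Delta^2)^{1/4}\}&\text{for }n=2.\end{cases}$$

*Moreover, if $F$ has an atom of mass $q$, then $R(\text{AR-RT},T)\lesssim1/q$ regardless of $\Delta$.*

*Proof.* By Lemmas 6–8, $\ell\,\mathbb E[K_\ell]$ is $\lesssim$ each of the geometric means

$$\Big(\frac1h\Big)^{1/2}(Th)^{1/2},\qquad\Big(\frac1h\Big)^{2/3}\Big(\frac{Th^2}\Delta\Big)^{1/3},\qquad\Big(\frac1h\Big)^{1/2}\Big(\frac{h\sqrt T}\Delta\Big)^{1/2},$$

the last one when $n=2$. None of them depends on $h$. An atom of mass $q$ gives $1/h\le2/q$ by Lemma 5(i). Lemma 4 completes the proof. ∎

Theorems 2 and 9 determine the joint dependence of the minimax regret on $T$ and $\Delta$, up to logarithms. In particular, *every* fixed ARB admits regret $\widetilde{\mathcal O}(T^{1/3})$ uniformly over noise laws. With three or more actions, Gaussian noise is already the worst case in this sense.

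## 6 COMPARISON WITH AR-UCB

We now show that no sharper analysis of AR-UCB could give Theorem 9.

**Theorem 10 (Suboptimality of AR-UCB).** *For every $\alpha<1/2$, there is an ARB with $n=2$, $k=1$ and noise uniform on $\{-1,1\}$ with the following property. AR-UCB, run with $\sigma=1$, $\delta=(2T)^{-1}$, any fixed $\lambda>0$ and any fixed valid bound $m$, has regret at least $T^\alpha$ for all large $T$. On the same instance, AR-RT has regret $(\log T)^{\mathcal O(1)}$.*

The instance is $\gamma(1)=(1-2b,\,b)$ and $\gamma(2)=(1-4b,\,2b)$ for a small constant $b$. Action $1$ is always optimal, but each run of positive noise drives the state geometrically fast towards a tie. These runs are frequent enough to keep AR-UCB exploring.

## 7 RELATED WORKS

We compare our results with three lines of research.

**Bandits with Temporal Structure** The ARB model, the optimality of the myopic policy and AR-UCB are due to Bacchiocchi et al. (2024), who ask for tight lower bounds and matching algorithms. To our knowledge, no gap-dependent bound has been published for ARBs. Chen et al. (2023) study arms that follow uncontrolled AR processes, and Liu and Jia (2026) study rewards that depend on past actions. In ARBs, the state consists of the past rewards themselves and is controlled by the learner.

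**Contextual Bandits** The logarithmic bound of Abbasi-Yadkori et al. (2011) needs a reward gap in every round, which Assumption 3 does not provide. The closest work is that of Goldenshluger and Zeevi (2009). For i.i.d. contexts with margin exponent $\alpha<1$, they obtain the rate $T^{(1-\alpha)/2}$ with two well-separated actions. Thus separation alone cannot lower the exponent $1/2$ there.

Logarithmic rates follow from a margin condition together with assumptions ensuring that the relevant actions are optimal often, or on diverse contexts (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Papini et al., 2021). The instances of Theorem 2 satisfy the margin condition but contain an action that barely touches optimality. Kannan et al. (2018) obtain free exploration from Gaussian perturbations of the contexts. Lemma 8 is similar in spirit, but derives the smoothness it needs from the failure of a test.

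**Adaptation to an Unknown Noise Law** Irregular noise is known to permit estimation faster than least squares. Compton and Valiant (2025) exploit this for location estimation by comparing interval counts in the Hellinger sense, and test (1) uses the same kind of statistic. Compton and Schramm (2026) study adaptive linear regression. We impose no shape constraint and do not seek the best rate for each law. It is enough for us that one index controls both estimation and the distribution of the states.

## 8 CONCLUSIONS

We determined the gap-dependent minimax regret of ARBs with i.i.d. noise. The exponent is $1/3$ with at least three actions and $1/4$ with two, while AR-UCB attains no exponent below $1/2$.

Our bounds are tight in $T$ and $\Delta$ only, as we did not optimize the polynomial factors in the other parameters. The lower bounds compare two nearby instances, so they do not exclude faster rates that are not uniform in $\gamma$. Efficient algorithms and noise laws that vary over time are left for future work.

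## A OMITTED PROOFS

### Proof of Lemma 1

Run the learner and the myopic policy on the same noise. Then

$$r_t:=x_t^*-x_t=\mu(z^*_{t-1})-\mu(z_{t-1})+\rho_t.$$

As a function of the lags, $\mu$ is nondecreasing and $\Gamma$-Lipschitz in the sup norm. By induction, $\rho_t\le r_t\le\rho_t+\Gamma\max_{i\in[k]}r_{t-i}$, and hence $r_t\le\sum_{\tau\le t}\Gamma^{\lceil(t-\tau)/k\rceil}\rho_\tau$. Summing over $t$ gives both bounds. ∎

### Proof of Theorem 2

We use Le Cam's two-point method. Replacing $\Delta$ by $\max\{\Delta,T^{-1/2}\}$, we may assume $T\Delta^2\ge1$. Set

$$\text{(i) }\ \eta=\tfrac1{240}(T\Delta^2)^{-1/3},\ \ p=\eta;\qquad\text{(ii) }\ \eta=\tfrac1{240}(T\Delta^2\log T)^{-1/4},\ \ p=\eta^2/2.$$

Let $\mathbb P_0$ refer to the base instance, and $\mathbb P_1$ to the instance where $\gamma_0(\star)$ is raised by $\delta=2\Delta\eta$. Both satisfy Assumptions 1–3. It suffices to show that one of them has regret at least a constant times $\Delta\eta pT$.

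Let $N$ be the number of pulls of $\star$. Let $g_t$ be the best mean of an ordinary action at state $z_{t-1}$, minus the *base* mean of $\star$ at that state.

**Step 1: visits to the window.** Let $c_1$ be the standard normal density at $5$. Call round $t$ *open* if, given the history including $a_t$, the event $g_{t+1}\in[\Delta\eta/2,\Delta\eta]$ has $\mathbb P_0$-probability at least $c_1p$. We claim that under $\mathbb P_0$:

- (A) $g_t\ge0$, and $g_{t+1}\le\Delta\eta$ always has conditional probability at most $p$;
- (B) with probability at least $0.9$, at most $N+T/4$ rounds are not open.

In case (i), $g_{t+1}=\Delta|x_t|$, which gives (A). The conditional means $\nu_t=x_t-\xi_t$ satisfy $|\nu_t|\le(|\nu_{t-1}|+|\xi_{t-1}|)/2$, so $\sum_t|\nu_t|\le\sum_t|\xi_t|$. For large $T$, this sum is at most $T$ with probability at least $0.9$. Every round with $|\nu_t|\le4$ is open, which gives (B).

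In case (ii), let $y_t=(1-\Delta)^{-1}-x_t$. Then $g_{t+1}=\Delta y_t$ and $y_t=1-\xi_t+g_t\mathbf 1\{a_t=\star\}$. By induction, $y_t\ge1-\xi_t\ge0$. Since $\mathbb P(1-\xi_t\le y)=y^2/2$ on $[0,1]$, (A) holds and every round with $a_t\ne\star$ is open.

**Step 2: information.** Let $f$ be the noise density and $H^2=\int(\sqrt{f(y)}-\sqrt{f(y-\delta)})^2dy$. In case (i), $H^2\le\delta^2/4$. In case (ii), the integrand vanishes outside $[-1,1+\delta]$ and is at most $\min\{\delta,\delta^2/f(y)\}$. Hence, for large $T$,

$$H^2\le\delta^2(3+2\log(1/\delta))\le5\delta^2\log T.$$

In both cases, for $T\ge T_0$,

$$p\le1/240,\qquad pT\ge160/c_1^2,\qquad pTH^2\le1/3000 .$$

**Step 3: behavior on the base instance.** Suppose the base regret is at most $c_1\Delta\eta pT/160$, since otherwise we are done. By Lemma 1 and (A), $\mathbb E_0N\le1+pT+c_1pT/160\le3pT$.

Let $Y$ count the rounds $2\le t\le T$ with $g_t\in[\Delta\eta/2,\Delta\eta]$. Let $Y_\star$ count those among them in which $\star$ is played, so that $\mathbb E_0Y_\star\le c_1pT/80$. The difference between $Y$ and the sum of the corresponding conditional probabilities is a martingale of variance at most $pT$.

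By the Markov and Chebyshev inequalities, each of the following has probability at least $0.9$:

- $N\le30pT$;
- $Y_\star\le c_1pT/8$;
- the martingale ends above $-\sqrt{10pT}$.

When these events and (B) hold, $N\le T/8$, so at least $T/2$ rounds before $T$ are open. Then $Y\ge c_1pT/2-\sqrt{10pT}\ge c_1pT/4$. Therefore the event

$$G=\{N\le30pT,\ \ Y-Y_\star\ge c_1pT/8\}$$

has $\mathbb P_0(G)\ge0.6$.

**Step 4: change of measure.** Read the noise of the $j$-th pull of $\star$ from the $j$-th entry of an i.i.d. list. Shifting the list by $\delta$ turns $\mathbb P_0$ into $\mathbb P_1$, and $G$ depends on the list only through its first $\lfloor30pT\rfloor$ entries. Total variation is at most the Hellinger distance, whose square is subadditive over products. Thus

$$\mathbb P_1(G)\ge0.6-\sqrt{30pTH^2}\ge0.5.$$

Under $\mathbb P_1$, each round counted by $Y-Y_\star$ has $\rho_t\ge\delta-g_t\ge\Delta\eta$. By Lemma 1, the regret is at least $c_1\Delta\eta pT/16$. ∎

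### Proof of Lemma 3

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Let $F_N$ be the empirical law of $N$ i.i.d. draws from $F$, and consider a class of sets with growth function $\Pi$. Then each of

$$\sup_I\frac{F(I)-F_N(I)}{\sqrt{F(I)}},\qquad\sup_I\frac{F_N(I)-F(I)}{\sqrt{F_N(I)}}$$

exceeds $\beta/\sqrt N$ with probability at most $4\Pi(2N)e^{-\beta^2/4}$. For intervals, $\Pi(2N)\le4N^2$. The larger of the two suprema bounds $|\sqrt{F_N(I)}-\sqrt{F(I)}|$.

Whether $\phi_t\in S$ is decided before $\xi_t$ is drawn. Hence the noises of the rounds in $S$, padded with new draws after time $T$, are i.i.d. with law $F$. A union bound over $S$ and $N\le T$ shows that (2) fails with probability at most $T^{-2}$.

Next, $\max_t|\xi_t|\le\sqrt{6\log T}$ except with probability $2T^{-2}$. By induction, all rewards and all conditional means are bounded in absolute value by $(m+\max_t|\xi_t|)/(1-\Gamma)$. Finally, $\gamma\in[0,T]^d$, and (2) implies (1) for $\theta=\gamma$. ∎

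### Proof of Lemma 4

We always have $\rho_t\le2(m+\max_\tau|\xi_\tau|)/(1-\Gamma)$, and $\mathbb E\max_\tau\xi_\tau^2=\mathcal O(\log T)$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $\lesssim1$ to $\mathbb E\sum_t\rho_t$.

On $\mathcal E$, the first $k$ rounds and the rounds with $\rho_t\le1/T$ contribute at most $2kX+1$. A round $t>k$ that is not fresh has $\rho_t<\frac1{2k}\sum_{i=1}^k\rho_{t-i}$, so such rounds account for at most half of $\sum_t\rho_t$. The remaining rounds contribute at most $\sum_\ell2\ell K_\ell$. There are $\lesssim1$ scales, and Lemma 1 concludes. ∎

### Proof of Lemma 5

Condition (3) implies $F[y,y']-F[y+w,y'+w^+]\le2h\sqrt{F[y,y']}$. Writing the left side through the distribution function gives

$$F[y,y+w)\le F(y',y'+w^+]+2h\sqrt{F[y,y']}\qquad(y\le y').\tag{4}$$

The mirror image of (4) holds as well.

**(i)** Letting $y'\to\infty$ gives $F[y,y+w)\le2h$ for all $y$, which proves (i). For $w\ge\varepsilon$, this inequality fails once $h$ is small enough. Every law is $(w,1)$-flat, so $h$ is well defined.

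**(ii)** The variance of $F$ is at most $1$, so $\frac34\le F[-2,2]\le2h(4/w+1)$. If $h\le1/8$, this gives $w\le16h$, and then $\ell\le64kDw\lesssim h$. Otherwise $\ell\le2X\lesssim h$.

**(iii)** Let $W'$ be the closed interval of length $w^+$ centered at $y'$. Consider the open intervals $W$ of length $w$ centered within $r$ of $y'$. Let $O$ be their union and $P=\sup_WF(W)$. Then $W'\subset O$. At most $4r/w$ of these intervals cover $O$, so $F(O)\le4rP/w$.

Every such $W$ satisfies $F(W)\le F(W')+2h\sqrt{F(O)}$. This is clear if $W\subset W'$. If $\inf W<\inf W'$, apply (4) with second point $\inf W'$ and first point decreasing to $\inf W$. The remaining case is its mirror image. Therefore

$$P\le F(W')+4h\sqrt{rP/w}\le F(W')+\frac P{k+1}+\frac{4(k+1)h^2r}{w}.$$

This gives $P\le(1+1/k)F(W')+16kh^2r/w$. Dividing by $w$ proves (iii). ∎

### Proof of Lemma 6

Steps 1 and 2 take place on $\mathcal E$, where $\|\phi_\tau\|_1\le T$.

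**Step 1: surviving parameters have nearly constant error.** Let $\theta\in\mathcal C_t$. The errors $\delta_\tau=\langle\theta-\gamma,\phi_\tau\rangle$, $\tau\le t$, lie in $[-T^2,T^2]$. Let $c$ be a median of them, with $c=0$ if $t=0$. Let $J$ count the errors with $|\delta_\tau-c|>2\varepsilon$. We show that $J\le M$ for a deterministic integer $M\lesssim h^{-2}$.

Assume $J\ge1$ and, by symmetry, that at least $J/2$ errors exceed $c+2\varepsilon$. At least $J/2$ errors are at most $c$.

Put $\kappa=1/(8k)$. Partition $[0,2T^2]$ into $L=\mathcal O(k\log T)$ intervals, with $2\varepsilon$ among the endpoints, so that an interval starting at $p$ has length at most $\kappa\max\{\varepsilon,p\}$. By pigeonhole, there are intervals $[p,p']$ and $[q,q']$ of the partition, with $p\ge2\varepsilon$, such that $c+[p,p']$ and $c-[q,q']$ each contain at least $J/(2L)$ errors. Both have length at most $\kappa(p+q)$.

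Rounding $T^5(\theta-\gamma)$ to an integer vector changes its product with $\phi_\tau$ by at most $T/2$. Hence there are slabs $S,S'\in\mathcal S$ that contain all rounds with errors in these two respective intervals, and only rounds with errors within $T^{-3}\le\kappa(p+q)$ of them.

Put $\tilde w=(1-2\kappa)(p+q)\ge\varepsilon$. For a round $\tau$ in $S$ and a round $\tau'$ in $S'$,

$$\tilde w\le\delta_\tau-\delta_{\tau'}\le(1+4\kappa)(p+q)\le\tilde w^+ .$$

The residual of $\theta$ in round $\tau$ is $\xi_\tau-\delta_\tau$. Given $y\le y'$, let $I=[y-\max_{S'}\delta,\ y'-\min_{S'}\delta]$. A round in $S'$ with noise in $[y,y']$ has its residual in $I$. A round in $S$ with residual in $I$ has its noise in $[y+\tilde w,y'+\tilde w^+]$. Applying (2), (1) and (2) in turn,

$$\sqrt{F[y,y']}\le\sqrt{F[y+\tilde w,\,y'+\tilde w^+]}+4\beta\sqrt{2L/J}.$$

Exchanging $S$ and $S'$ gives the other half of (3), so $F$ is $(\tilde w,4\beta\sqrt{2L/J})$-flat. By minimality of $h$, we have $4\beta\sqrt{2L/J}>h/2$. Thus we may take $M=\lceil128L\beta^2/h^2\rceil$.

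**Step 2: few rounds are informative.** Let $\mathcal U_t$ be the set of $u\in[-2T^2,2T^2]^d$ such that $|\langle u,\phi_\tau\rangle|>2\varepsilon$ for at most $M$ rounds $1\le\tau\le t$. These sets decrease with $t$. Call round $t$ *informative* if some *witness* $u\in\mathcal U_{t-k-1}$ has $|\langle u,\phi_t\rangle|>D\varepsilon$.

We adapt the pigeonhole argument of Russo and Van Roy (2013). Process the informative rounds in order, using $M+k+1$ bins. The witness of round $t$ has $|\langle u,\phi_\tau\rangle|>2\varepsilon$ in at most $M+k$ earlier rounds. Place $t$ in a bin containing none of them.

In a fixed bin, let $V_j$ be $\lambda_0I_d$ plus the sum of $\phi\phi^\top$ over its first $j$ rounds, where $\lambda_0=\varepsilon^2/(dT^4)$. The witness of the $j$-th round has $\|u\|^2_{V_{j-1}}\le4j\varepsilon^2$. By Cauchy–Schwarz, that round has $\|\phi\|^2_{V_{j-1}^{-1}}>D^2/(4j)$. So the determinant at least doubles at every step $j\le D^2/4$.

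If the bin reached $j=D^2/4$ rounds, we would have

$$2^j\le(1+T^3/\lambda_0)^d\le T^{13d},$$

contradicting the definition of $D$. Hence, on $\mathcal E$, at most $(M+k+1)D^2/4$ rounds are informative. By Lemma 3,

$$\mathbb E\,\#\{\text{informative rounds}\}\lesssim h^{-2}.\tag{5}$$

**Step 3: losses lead to informative rounds.** Suppose that $\mathcal E$ holds and $\rho_t>\ell$. Let $\theta\in\mathcal C_{t-1}$ make $a_t$ a maximizer. Obtain $u$ from $\theta-\gamma$ by subtracting the median $c$ of Step 1 from every intercept. Then $u\in\mathcal U_{t-1}$.

An action $a^*$ that is optimal at $z_{t-1}$ belongs to $\mathcal A_t$, and $\langle u(a_t)-u(a^*),z_{t-1}\rangle\ge\rho_t$. Consequently,

$$\exists\,u\in\mathcal U_{t-k-1},\ b\in\mathcal A_t:\qquad|\langle u(b),z_{t-1}\rangle|\ge\ell/2>D\varepsilon.\tag{6}$$

Whether (6) holds is decided before $a_t$ is drawn. When it holds, round $t$ is informative with conditional probability at least $1/n$. So (5) gives $\mathbb E\,\#\{t:\rho_t>\ell\}\lesssim h^{-2}$. The second claim follows from $\ell\lesssim h$ and $K_\ell\le T$. ∎

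### The Map from Noise to States

Fix $t>k$ and condition on the history through round $t-k-1$. For $y\in\mathbb R^k$, let $\Psi(y)$ be the rewards of rounds $t-1,\dots,t-k$ when their noises are $y$ and all their actions are myopically optimal. Since $x_\tau=\mu(z_{\tau-1})+\xi_\tau-\rho_\tau$, the actual lag vector is

$$\mathbf x:=(x_{t-i})_{i\in[k]}=\Psi(\boldsymbol\xi-\boldsymbol\rho),\qquad\boldsymbol\xi=(\xi_{t-i})_{i\in[k]},\quad\boldsymbol\rho=(\rho_{t-i})_{i\in[k]}.$$

From now on, distances are in the sup norm. The function $\mu$ is convex, nondecreasing, piecewise affine and $1$-Lipschitz. By induction over the rounds, each $\Psi_i$ is convex and piecewise affine, with partial derivatives in $[0,1]$. Hence $\Psi$ is $k$-Lipschitz.

The inverse of $\Psi$ subtracts from each reward the value of $\mu$ at the preceding rewards. It is therefore $2$-Lipschitz. As a composition of shears, it preserves Lebesgue measure.

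**Lemma 11 (Anti-Concentration).** *Let $Y\in\mathbb R^k$ have independent coordinates with densities at most $\Lambda$. Let $g(x)=g_0+\langle v,x\rangle$ with $v\ne0$. For every $s>0$,*

$$\mathbb P\big(|g(\Psi(Y))|\le s\|v\|_1\big)\le12k^2\Lambda s .$$

*Proof.* Normalize $\|v\|_1=1$ and put $G=g\circ\Psi$. Since $\Psi^{-1}$ is $2$-Lipschitz, $\|\nabla G\|_1\ge1/2$ almost everywhere. Thus $\|\nabla G\|_2^2\ge1/(4k)$.

Along a line parallel to axis $i$, each $\partial_i\Psi_j$ is nondecreasing with values in $[0,1]$. So $\partial_iG$ is bounded by $1$ in absolute value and has total variation at most $1$. Let $\bar G$ be $G$ clipped to $[-s,s]$. Integrating by parts along the line,

$$\int\mathbf 1\{|G|\le s\}(\partial_iG)^2\,dy_i=\int\partial_iG\;d\bar G\le3s .$$

Hence $\mathbb E[\mathbf 1\{|G(Y)|\le s\}(\partial_iG(Y))^2]\le3\Lambda s$. Summing over $i$ gives $\mathbb P(|G(Y)|\le s)/(4k)\le3k\Lambda s$. ∎

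### Proof of Lemma 7

If $h>1/8$ or $\ell>\Delta/4$, then $\Delta\lesssim h$. In that case Lemmas 7 and 8 both follow from Lemma 6, which gives the bounds $Th$ and $\sqrt T$. So in both proofs we assume $h\le1/8$ and $\ell\le\Delta/4$. In particular, $w\le16h\le2$. Put

$$s=k(w+4k\ell)+8X\ell/\Delta,\qquad\text{so that}\qquad w\le s\lesssim w/\Delta .$$

Let $U^-$ and $U^+$ be auxiliary variables, independent of everything else and uniform on the centered cubes of sides $w$ and $w^+$. Let $Z^\pm=\Psi(\boldsymbol\xi+U^\pm)$. The coordinates of $\boldsymbol\xi+U^\pm$ are independent with density $f^\pm$, and

$$\|\boldsymbol\rho\|_\infty\le4k\ell\quad\Longrightarrow\quad\|Z^\pm-\mathbf x\|_\infty\le k(w+4k\ell)\le s.\tag{7}$$

Suppose that round $t$ is counted in $K_\ell$. It is fresh, so the premise of (7) holds. The difference $g(x)=g_0+\langle v,x\rangle$ between the means of some two actions satisfies $0<|g(\mathbf x)|\le2\ell\le\Delta/2$. By Assumption 3,

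$$\Delta\le|g_0|+\|v\|_1\le\Delta/2+2X\|v\|_1.$$

Together with (7), this gives

$$\|v\|_1\ge\Delta/(4X),\qquad s\|v\|_1\ge2\ell,\qquad|g(Z^-)|\le s\|v\|_1.\tag{8}$$

Apply Lemma 11 with $\Lambda=2h/w$ and take a union bound over pairs of actions. Round $t$ is counted with probability at most $24n^2k^2hs/w\lesssim h/\Delta$. Summing over $t$ and using $\ell\lesssim h$ proves the lemma. ∎

### Proof of Lemma 8

We keep the notation above, with $g$ the difference between the two actions. We may assume the first two inequalities of (8), since otherwise $K_\ell=0$.

The conditioning fixes $\mathcal U=\mathcal U_{t-k-1}$. Define two subsets of $\mathbb R^k$, both semialgebraic and hence measurable:

- $A$ contains $x$ if $|g(x)|\le s\|v\|_1$ and, for some $u\in\mathcal U$ and action $b$, we have $|\langle u(b),(1,\bar x)\rangle|\ge\ell/2$ at *some* $\bar x$ within $s$ of $x$.
- $B$ contains $x$ if, for some $u\in\mathcal U$ and action $b$, at *every* $\bar x$ within $s$ of $x$ the action $b$ is better than the other by more than $\ell$, and $|\langle u(b),(1,\bar x)\rangle|>D\varepsilon$.

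If $t$ is counted in $K_\ell$, then (6)–(8) give $Z^-\in A$. In that case we also have $\boldsymbol\xi+U^-\in[-2X,2X]^k$.

If $Z^+\in B$ and $\rho_{t-k},\dots,\rho_t\le\ell$, then (7) applies. It follows that $a_t=b$ and that round $t$ is informative. By (5) and Lemma 6, restoring the time index,

$$\sum_{t>k}\mathbb P(Z_t^+\in B_t)\lesssim h^{-2}.\tag{9}$$

We now show that $A$ is much less likely than $B$, up to a remainder.

**Step 1: a random shift often maps $A$ into $B$.** Let $r\ge20ks$, and let $V$ be uniform on $[-r,r]^k$. For any $e\ne0$, the variable $\langle e,V\rangle$ is symmetric with density at most $k/(2r\|e\|_1)$. We claim that

$$\mathbb P(x+V\in B)\ge\tfrac14\ \text{ for all }x\in A,\qquad\mathbb P(x'-V\in A)\le ks/r\ \text{ for all }x'.\tag{10}$$

The second inequality follows from the density bound with $e=v$.

For the first, take the pair $(u,b)$ that certifies $x\in A$, and choose the sign of $g$ so that it is the advantage of $b$. If $\langle v,V\rangle>3s\|v\|_1$, this advantage exceeds $s\|v\|_1>\ell$ everywhere within $s$ of $x+V$. That event has probability at least $\frac12-\frac3{40}$.

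Let $\nu$ be the $\ell_1$ norm of the lag part of $u(b)$. If $r\nu\le\ell/8$, then within $s$ of $x+V$ we always have

$$|\langle u(b),(1,\bar x)\rangle|\ge\ell/2-(r+2s)\nu\ge\ell/4>D\varepsilon.$$

If $r\nu>\ell/8$, the last requirement in the definition of $B$ can fail only when $|\langle u(b),(1,x+V)\rangle|\le D\varepsilon+s\nu$. This has probability at most $k(D\varepsilon+s\nu)/(r\nu)\le\frac18+\frac1{20}$. Since $\frac12-\frac3{40}-\frac18-\frac1{20}=\frac14$, we obtain (10).

**Step 2: comparing densities.** Put $\zeta=32kh^2r/w^2$ and $f^\circ=(f^--\zeta)_+$. For $\bullet\in\{-,+,\circ\}$, let

$$p^\bullet(x)=\prod_{i=1}^kf^\bullet\big((\Psi^{-1}x)_i\big).$$

Because $\Psi$ preserves volume, $p^\pm$ is the density of $Z^\pm$. Lemma 5(iii), with radius $2r$, gives

$$p^\circ(x)\le(1+1/k)^{2k}p^+(x+V)\le8\,p^+(x+V).$$

Using (10) and the substitution $x'=x+V$,

$$\frac14\int_Ap^\circ\le8\,\mathbb E_V\!\int_A\mathbf 1_B(x+V)\,p^+(x+V)\,dx=8\int_Bp^+(x')\,\mathbb P(x'-V\in A)\,dx'\le\frac{8ks}r\,\mathbb P(Z^+\in B).$$

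**Step 3: the remainder.** By telescoping,

$$\prod_if^-(y_i)\le\prod_if^\circ(y_i)+\zeta\sum_i\prod_{j\ne i}f^-(y_j).$$

Restricted to $|y_i|\le2X$, the $i$-th remainder term is $4X\zeta$ times a product probability density. Its factors are at most $2h/w$, because $1/(4X)\le1/8\le2h/w$. By Lemma 11, the remainder gives the set $\Psi^{-1}(A)\cap[-2X,2X]^k$ mass at most

$$k\cdot4X\zeta\cdot24k^2hs/w\ \lesssim\ h^3rs/w^3.$$

**Step 4: conclusion.** Remove the conditioning, sum over $t$ and use (9):

$$\mathbb E[K_\ell]\lesssim\frac s{rh^2}+\frac{Th^3rs}{w^3}.$$

This also holds for $0<r<20ks$, since Lemma 6 then bounds the left side by the first term. Taking $r=\sqrt{w^3/(Th^5)}$ gives $\mathbb E[K_\ell]\lesssim s\sqrt{Th/w^3}$. Finally, $\ell\lesssim w$, $s\lesssim w/\Delta$ and $w\le16h$, so

$$\ell\,\mathbb E[K_\ell]\lesssim\frac{\sqrt{Thw}}\Delta\lesssim\frac{h\sqrt T}\Delta.\qquad∎$$

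### Proof of Theorem 10

The claim about AR-RT follows from Theorem 9 with $q=1/2$.

For AR-UCB, choose $\kappa\in(0,1/8]$ with $1/2-2\kappa>\alpha$. Take the instance of Section 6 with $2b=2^{-1/(2\kappa)}$. Constants below may depend on $\kappa$, $\lambda$ and $m$.

**Step 1: the gaps.** With $y_t=2-x_t$, the dynamics become $y_t=a_tb\,y_{t-1}+1-\xi_t$, with $y_0=2$. Hence $0<y_t\le4$ and $1\le\|z_t\|_2^2\le5$. In round $t$, action $1$ is better by the gap $by_{t-1}$.

Call round $t$ a *$j$-run* if $t>j$ and $\xi_{t-1}=\dots=\xi_{t-j}=1$. Whatever the actions, the gap is at most $(2b)^j$ in a $j$-run and at least $b^j$ in every other round.

The number $W_j$ of $j$-runs has mean $(T-j)2^{-j}$ and variance at most $2jT2^{-j}$. By Chebyshev's inequality, for $j\le\frac12\log_2T$ we have $T2^{-j-1}\le W_j\le T2^{1-j}$ with probability $1-o(1)$.

**Step 2: small gaps force exploration.** AR-UCB maximizes $\langle\widehat\gamma(a),z\rangle+\beta(a)\|z\|_{V(a)^{-1}}$. Here $\widehat\gamma(a)$ and $V(a)$ are the current ridge estimate and regularized Gram matrix of action $a$, and

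$$\beta(a)=\sqrt{\lambda(m^2+1)}+\sqrt{2\log(4T)+\log(\det V(a)/\lambda^2)}=\mathcal O(\sqrt{\log T}).$$

Lemma 2 of Bacchiocchi et al. (2024) states that, with probability at least $1-(2T)^{-1}$, the error $\|\widehat\gamma(a)-\gamma(a)\|_{V(a)}$ is always bounded by this expression with $\sqrt{m^2+1}$ replaced by $\|\gamma(a)\|_2$. Let

$$\iota=\sqrt\lambda\Big(\sqrt{m^2+1}-\max_a\|\gamma(a)\|_2\Big)>0.$$

On that event, the index of $a$ exceeds its true mean by between $\iota\|z\|_{V(a)^{-1}}$ and $2\beta(a)\|z\|_{V(a)^{-1}}$.

Let $N$ be the total number of pulls of action $2$, and let $\omega=\iota/(2\sqrt{\lambda+5N})$. The index of action $2$ always exceeds its mean by at least $2\omega$. So if action $1$ is played when the gap is at most $\omega$, then $\|z\|_{V(1)^{-1}}\ge\omega/(2\beta(1))$.

By the elliptic potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11), the sum of $\min\{1,\|z\|^2_{V(1)^{-1}}\}$ over the pulls of action $1$ is at most $2\log(\det V_T(1)/\lambda^2)=\mathcal O(\log T)$. Therefore only $\mathcal O((N+1)\log^2T)$ rounds have gap at most $\omega$.

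**Step 3: the cost.** Let $j$ be the least positive integer with $(2b)^j\le\iota/(2\sqrt{\lambda+5T})$, so that $j=\kappa\log_2T+\mathcal O(1)$. Every $j$-run has gap at most $\omega$. Steps 1 and 2 then give $N=\Omega(T^{1-\kappa}/\log^2T)$ with probability $1-o(1)$.

For $j'=j+\lceil3\log_2\log T\rceil$, we also have $W_{j'}=\mathcal O(T^{1-\kappa}/\log^3T)\le N/2$ with probability $1-o(1)$. On these events, at least $N/2$ pulls of action $2$ each cost at least $b^{j'}=T^{-1/2-\kappa-o(1)}$. By Lemma 1, the regret is at least $T^{1/2-2\kappa-o(1)}$, which exceeds $T^\alpha$ for large $T$. ∎
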